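\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent Proof.\quad}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Critical Leverage for Mean-Variance Portfolios with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract}
A portfolio with memory invests at time $t$ a multiple $\pi(t)$ of the earlier wealth $X(t-\delta)$. Agram and {\O}ksendal solved the corresponding mean-variance problem when the initial wealth exceeds the target. We study the opposite case. The market has constant positive drift and volatility $\sigma$ and no jumps, the initial wealth is a positive constant, and $\delta$ is bounded by a fixed number less than the horizon.
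\begin{itemize}
\item There is no optimal portfolio, and a leverage bound $|\pi|\le K$, with $K\ge1$, raises the infimal cost by at least $c/K$.
\item There is a phase transition in $\kappa=\sigma K\sqrt\delta$ at a universal constant $\kappa_c\in[10^{-1/2},1.6]$. If $\kappa\ge\kappa_0>\kappa_c$, the loss is of exact order $1/K$. If $\kappa\le\kappa_0<\kappa_c$, the loss stays above a positive constant, however large the leverage and however short the delay. If $K\to\infty$ and $\kappa\to\kappa_c$, the loss tends to zero.
\item The same constant governs hedging. Let $\delta\to0$, $K\to\infty$ and let $\kappa$ converge. If the limit is at least $\kappa_c$, every square integrable claim with the right price can be approximately replicated. Otherwise exactly the nonnegative ones can.
\end{itemize}

\section{Introduction}

We consider the controlled stochastic delay equation
\begin{equation}\label{wealth}
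\left\{
\begin{array}{ll}
dX(t)=\pi(t)X(t-\delta)\,[\,b\,dt+\sigma\,dB(t)\,]; & t\in[0,T],\\
X(t)=x; & t\in[-\delta,0],
\end{array}\right.
\end{equation}
where $B$ is a Brownian motion on Wiener space $(\Omega,\PP)$, with augmented filtration $(\F_t)$. The constants $b,\sigma,x,T$ are positive, and $\theta:=b/\sigma$. We fix $\delta_0<T$ and always assume $0<\delta\le\delta_0$. A progressively measurable $\pi$ is \emph{admissible} if $\int_0^T\pi^2dt<\infty$ a.s.\ and $\E[\sup_tX^2(t)]<\infty$. Given a target $a>0$, the problem is to minimize
\[
J(\pi):=\E[(X(T)-a)^2].
\]
This is the mean-variance problem with memory of Agram and {\O}ksendal \cite[Section 5.1]{AO}, with constant data and without jumps.

If the amount invested could be chosen freely, the minimal cost and the optimal wealth would be the classical ones (see Zhou and Li \cite{ZL}):
\begin{equation}\label{free}
V_*=(a-x)^2e^{-\theta^2T},\qquad
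X^*(t)=a-(a-x)e^{-\theta B(t)-\frac32\theta^2t}.
\end{equation}
Dividing the classical investment by the delayed wealth gives the candidate
\[
\widehat\pi(t)=\frac{b\,(a-X^*(t))}{\sigma^2X^*(t-\delta)},\qquad X^*:=x\text{ on }[-\delta,0].
\]
Up to a sign misprint, Theorem 5.1 of \cite{AO} states that $\widehat\pi$ is optimal when $x>a$, a hypothesis which keeps the denominator away from zero. The efficient frontier, however, corresponds to $x<a$, and then $X^*$ crosses zero with positive probability. We determine how much of that theorem survives. \emph{From now on $0<x<a$.}

\begin{definition}
For $K>0$, the value with leverage $K$ and the scaled leverage are
\[
V(\delta,K):=\inf\{J(\pi):\ |\pi|\le K\},\qquad \kappa:=\sigma K\sqrt\delta .
\]
\end{definition}

We show that the infimum of $J$ is still $V_*$, that it is not attained, and that $V(\delta,K)\ge V_*+c/K$ for $K\ge1$. Our main result is that there is a constant $\kappa_c\in[10^{-1/2},1.6]$, independent of all the data, which separates the following regimes (Theorem \ref{main}).
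\begin{itemize}
\item If $\kappa\ge\kappa_0>\kappa_c$, then $V(\delta,K)\le V_*+C(\kappa_0)/K$, so the lower bound has the right order, uniformly in $\delta$.
\item If $K\to\infty$ and $\kappa\to\kappa_c$, from either side, then still $V(\delta,K)\to V_*$.
\item If $\kappa\le\kappa_0<\kappa_c$, then $V(\delta,K)\ge V_*+c(\kappa_0)$ with $c(\kappa_0)>0$. If $K\to\infty$ and $\kappa\to0$, the value converges to that of the problem with bankruptcy prohibition of Bielecki, Jin, Pliska and Zhou \cite{BJPZ}.
\end{itemize}
So as $\delta\to0$, the least leverage with which $V_*$ can be approached is asymptotic to $\kappa_c/(\sigma\sqrt\delta)$: a shorter memory requires more leverage. The same threshold applies to every square integrable claim of price $x$ that can take negative values (Theorems \ref{suff} and \ref{nec}).

Wealth can become negative for every $\kappa>0$. What changes at $\kappa_c$ is whether a controller can get away from a small neighbourhood of zero with probability close to one.

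The closest earlier work concerns the uncontrolled equation $dZ(s)=\kappa Z(s-1)dW(s)$. Mohammed and Scheutzow \cite{MS} showed that its maximal exponential growth rate behaves roughly like $-\kappa^2/2$ for small $\kappa$ and like $\log\kappa$ for large $\kappa$. Scheutzow \cite{S} proved, for $\kappa=1$, that an exact deterministic rate exists. These results suggest two extreme regimes. They do not cover adapted controls, nor show that the regimes meet at one point. We borrow three tools from them: conditional Gaussianity over one delay interval, the Hilbert norm on path segments, and negative moments of order $1/2$. The link between logarithmic decay and small positive moments is classical for linear equations, see Khasminskii \cite{Kh}. Here it has to hold uniformly over all controls, and we obtain it by cutting paths at their record times. Armstrong and Zeitouni \cite{AZ} study controlled martingales near the origin under a different constraint, and Lefebvre and Miller \cite{LM} study mean-variance selection with a delay in the control. We know of no earlier threshold result for \eqref{wealth}.

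Section 2 collects notation and elementary facts. Section 3 constructs $\kappa_c$ and proves the dichotomy for martingales with unit delay. Section 4 gives a sufficient and a necessary condition for replication. Section 5 applies these results to the mean-variance problem.

\section{Generalities}

Unless other dependence is indicated, $c$ and $C$ denote positive constants which depend only on $b,\sigma,x,a,T,\delta_0$ and may change from line to line.

\medskip\noindent\textbf{a) The pricing measure.} Put
\[
W(t):=B(t)+\theta(t\wedge T),\qquad d\Q/d\PP:=e^{-\theta B(T)-\theta^2T/2},
\]
so that $W$ is a $\Q$-Brownian motion. Let $\mathbb L^2$ be the space of progressive processes with $\|u\|^2:=\E\int_0^Tu^2dt<\infty$. The inequalities of Doob and Cauchy--Schwarz give
\begin{align}
\E\Big[\sup_{t\le T}\Big(\int_0^tu\,dW\Big)^2\Big]&\le C\|u\|^2,\label{doob}\\
\E[\xi\,|\,\F_\tau]&\le e^{\theta^2T/2}\,\E_\Q[\xi^2\,|\,\F_\tau]^{1/2}\label{change}
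\end{align}
for $\xi\ge0$ and stopping times $\tau\le T$. In \eqref{change} the roles of $\PP$ and $\Q$ may be exchanged. In particular $\int u\,dW$ is a $\Q$-martingale for $u\in\mathbb L^2$.

We describe a portfolio by $v(t):=\sigma\pi(t)X(t-\delta)$, so that $dX=v\,dW$. If $\pi$ is admissible then $v\in\mathbb L^2$, by It\^o's formula for $X^2$ and localization. Bounded portfolios are admissible, and the bound $|\pi|\le K$ amounts to
\begin{equation}\label{constraint}
|v(t)|\le\sigma K\,|X(t-\delta)|.
\end{equation}
A \emph{claim} is a variable $H\in L^2(\F_T,\PP)$ with $\E_\Q[H]=x$. Every claim equals $x+\int_0^Tu\,dW$ for some $u\in\mathbb L^2$, since the backward equation $dY=\theta u\,dt+u\,dB$, $Y(T)=H$, has a square integrable solution \cite{PPe}.

\medskip\noindent\textbf{b) Martingales with unit delay.} Under $\Q$, the time change $t=\delta s$ turns \eqref{constraint} into \eqref{unit} below, with $\kappa=\sigma K\sqrt\delta$. For this rescaled problem, $W$ denotes a standard Brownian motion with its own filtration, and we write $\bP$ and $\bE$.

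\begin{definition}
Let $\kappa>0$ and $\phi\in C[-1,0]$. The set $\cZ_\kappa(\phi)$ consists of the continuous processes $Z$ with history $Z=\phi$ on $[-1,0]$ and
\begin{equation}\label{unit}
dZ(s)=v(s)\,dW(s),\qquad |v(s)|\le\kappa|Z(s-1)|;\qquad s\ge0,
\end{equation}
where $v$ is progressive and vanishes after some deterministic time $n$, called a horizon of $Z$. We write $Z(\infty):=Z(n)$.
\end{definition}

These processes are square integrable martingales on $[0,\infty]$. We may stop them, and multiply them and their histories by constants. We also use the following two operations.
\begin{itemize}
\item \emph{Comparison.} If $\phi(0)=\psi(0)$, $\kappa\le\kappa'$ and $\kappa|\phi|\le\kappa'|\psi|$, then replacing the history $\phi$ by $\psi$ maps $\cZ_\kappa(\phi)$ into $\cZ_{\kappa'}(\psi)$.
\item \emph{Conditioning.} Let $\tau$ be a stopping time. For almost every Brownian path up to $\tau<\infty$, the process $Z(\tau+\cdot)$, as a function of the later increments, belongs to $\cZ_\kappa(Z(\tau+\cdot)|_{[-1,0]})$. This is the usual shifting of controls on Wiener space, see \cite{CTT}.
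\end{itemize}

\noindent\textbf{c) Records.} Put $S(s):=\max_{[s-1,s]}|Z|$, and call $s\ge0$ a \emph{record} if $|Z(s)|=S(s)$. The records form a closed set which contains $[n+1,\infty)$. If $Z$ vanishes at a record, it vanishes from then on. Moreover,
\begin{equation}\label{record}
\text{if $(s,t)$ contains no record, then $|Z|\le S(s)$ on $[s,t]$.}
\end{equation}
Indeed, the first time after $s$ at which $|Z|$ reaches a given level above $S(s)$ is a record.

\section{The critical constant}

\begin{definition}
A number $\kappa>0$ is \emph{expanding} if there is $Z\in\cZ_\kappa(1)$ such that $\log|Z(\infty)|$ is square integrable and has positive mean. The infimum of the expanding numbers is denoted by $\kappa_c$.
\end{definition}

Every $\kappa>\kappa_c$ is expanding, because $\cZ_\kappa(1)$ increases with $\kappa$.

\begin{lemma}\label{bounds}
We have $10^{-1/2}\le\kappa_c\le1.6$. Moreover, if $p:=1-10\kappa^2>0$, then
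\begin{equation}\label{small}
\bE|Z(\infty)|^p\le1\quad\text{for all }Z\in\cZ_\kappa(1).
\end{equation}
\end{lemma}

\begin{proof}
The choice $v=\kappa\one_{[0,1]}$ gives $Z(\infty)=1+\kappa G$ with $G$ standard normal. We have $\bE\log|G|=-(\gamma_{\rm Euler}+\log2)/2>-0.636$. The Fourier representation of the logarithm gives
\[
\bE\log|\mu+G|-\bE\log|G|=\int_0^\infty(1-\cos\mu u)\,e^{-u^2/2}\frac{du}{u}\ge\frac{\mu^2}2-\frac{\mu^4}{12}.
\]
With $\mu=1/1.6$ we get $\bE\log|1+1.6G|>0.470-0.636+0.182>0$. Hence $\kappa_c\le1.6$.

To prove \eqref{small}, put $m:=(1-p)/(3-p)\le1/3$ and $w(r):=me^{-r}/(1-e^{-1})$. Then $\int_0^1w=m$, $w(1)=m/(e-1)$ and $(2-p)(1-m)=1+m$. Define
\[
R(s):=\int_0^1w(r)(Z(s)-Z(s-r))^2dr,\qquad I(s):=\int_0^1w(r)(Z(s)-Z(s-r))dr,
\]
and $F:=Z^2+R$, $Y(s):=Z(s-1)$. Then $F(0)=1$, $I^2\le mR$ and
\[
dF=[(1+m)v^2-w(1)(Y-Z)^2-R]\,ds+2(Z+I)\,dZ.
\]
While $F>0$, the drift of $F^{p/2}$ is therefore a positive multiple of
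\begin{equation}\label{drift}
qv^2-w(1)(Y-Z)^2-R,\qquad q:=1+m-(2-p)(Z+I)^2/F.
\end{equation}
Since $(Z+I)^2\ge(1-m)Z^2-(m^{-1}-1)I^2\ge(1-m)(Z^2-R)$, we have $q\le\frac43\min(1,2R/F)$. If $q>0$, then $R>0$, and Cauchy--Schwarz gives
\[
qv^2\le q\kappa^2\Big(\frac1{w(1)}+\frac{Z^2}R\Big)\big[w(1)(Y-Z)^2+R\big].
\]
The factor in front of the square bracket is at most
\[
\frac43\kappa^2\Big(\frac{e-1}m+2\Big)\le\frac{4(e-\frac13)\kappa^2}{1-p}<1.
\]
So \eqref{drift} is never positive. Once $F$ reaches $0$ it stays there. Hence $F^{p/2}$ is a nonnegative supermartingale, which proves \eqref{small}. By Jensen's inequality, no $\kappa<10^{-1/2}$ is expanding.
\end{proof}

\subsection{Below the critical constant}

We now show that some positive moment remains bounded for every $\kappa<\kappa_c$. The difficulty is that $\log|Z|$ has no uniform lower tail bound. The next lemma deals with this by replacing the very small outcomes with one Gaussian step.

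\begin{lemma}\label{cycle}
There is an absolute constant $c_2\ge1$ with the following property. Let $1\le\lambda\le2$, $\lambda\kappa<\kappa_c$, $\phi(0)=1$ and $\|\phi\|_\infty\le\lambda$. If $Z\in\cZ_\kappa(\phi)$ has first record $\tau$, then
\[
\bE|Z(\tau)|^p\le1+c_2p^{3/2}\quad\text{for }0<p\le1/16.
\]
\end{lemma}

\begin{proof}
Put $M:=p^{-1/2}\ge4$ and
\[
N(s):=\Big(Z^2(s)+\kappa^2\int_{s-1}^sZ^2(r)dr\Big)^{1/2},\quad
\rho:=\inf\{s\ge0:N(s)=e^{-M}\},\quad A:=\{\rho\le\tau\}.
\]
Note that $N(0)\ge1$. Let $L:=\log|Z(\tau)|$ off $A$, and $L:=\log2-M$ on $A$. By \eqref{record}, $|Z(\tau)|\le2$. Off $A$ we have $e^{-M}<N(\tau)\le2|Z(\tau)|$, since $\tau$ is a record and $\kappa\le1.6$. Hence
\[
-M-1\le L\le1.
\]
On $A$ we have $|Z(\tau)|\le S(\rho+1)$. This is clear if $\tau\le\rho+1$, and otherwise it follows from \eqref{record}. Doob's inequality gives $\bE[S(\rho+1)^2|\F_\rho]\le4N(\rho)^2=4e^{-2M}$ on $A$. By Jensen's inequality,
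\begin{equation}\label{toL}
\bE|Z(\tau)|^p\le\bE e^{pL}.
\end{equation}

Let $Z'$ agree with $Z$ up to $\rho\wedge\tau$. Off $A$ it then stops. On $A$ it uses $v(s)=\kappa Z(s-1)$ on $(\rho,\rho+1]$ and then stops. On $A$, given $\F_\rho$, the variable $e^MZ'(\infty)$ is Gaussian, possibly degenerate, with second moment $1$. Such variables $\Gamma$ have uniformly bounded densities on $[-\frac12,\frac12]$, so $\bE\log^2|\Gamma|\le c_0^2$ for an absolute constant $c_0$. Thus $\log|Z'(\infty)|$ is square integrable. By comparison $Z'\in\cZ_{\lambda\kappa}(1)$, and $\lambda\kappa$ is not expanding. Therefore
\[
0\ge\bE\log|Z'(\infty)|\ge\bE L-c_1\bP(A),\qquad c_1:=c_0+\log2.
\]

Put $\ell:=\bE L^-$. Then $\bP(A)\le2\ell/M$, $\bE L\le1-\ell$ and $\bE L^2\le1+2M\ell$. Since $e^y\le1+y+y^2$ for $y\le1$,
\[
\frac{\bE e^{pL}-1}p\le\min\big(1-\ell,\ 2c_1\ell\sqrt p\,\big)+p+2\ell\sqrt p.
\]
The right side is negative if $\ell\ge4$, and at most $(8c_1+9)\sqrt p$ if $\ell\le4$. Now use \eqref{toL}.
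\end{proof}

\begin{theorem}[Trapping]\label{trap}
There is an absolute constant $c_3>0$ such that, for $\kappa<\kappa_c$ and $p:=c_3(\kappa_c-\kappa)^4$,
\[
\bE|Z(\infty)|^p\le\|\phi\|_\infty^p\quad\text{for all }\phi\in C[-1,0]\text{ and }Z\in\cZ_\kappa(\phi).
\]
\end{theorem}

\begin{proof}
Put $\eta:=(\kappa_c-\kappa)/5<1/3$, $\lambda:=(1+\eta)/(1-\eta)$ and $p:=(\eta^2/(8c_2))^2$. Then $p\le1/16$, $\lambda\le1+3\eta\le2$ and $\lambda\kappa\le\kappa+4.8\eta<\kappa_c$.

Let $\tau_0$ be the first record, so that $|Z(\tau_0)|\le\|\phi\|_\infty$ by \eqref{record}. If $\tau_k<\infty$ and $z:=Z(\tau_k)\ne0$, put
\[
\rho_k:=\inf\{s\ge\tau_k:\ |Z(s)/z-1|=\eta\}.
\]
If $\rho_k<\infty$, let $\tau_{k+1}$ be the first record in $[\rho_k,\infty)$. In all other cases put $\tau_{k+1}:=\infty$.

Work on $\{\tau_k<\infty,\ z\neq0\}$, conditionally on $\F_{\tau_k}$. The variable $y:=Z(\rho_k)/z-1$ has mean zero, and its second moment is at least $\eta^2q$, where $q:=\bP(\rho_k<\infty|\F_{\tau_k})$. As $|y|\le1/3$ and $p\le1/16$, Taylor's formula gives $(1+y)^p\le1+py-py^2/4$. If $\rho_k<\infty$, then $S(\rho_k)\le(1+\eta)|z|\le\lambda|Z(\rho_k)|$, so Lemma \ref{cycle} applies to $Z(\rho_k+\cdot)/Z(\rho_k)$. Hence
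\begin{align*}
\bE\big[|Z(\tau_{k+1})/z|^p\,\big|\,\F_{\tau_k}\big]
&\le\bE\big[(1+y)^p(1+c_2p^{3/2}\one_{\{\rho_k<\infty\}})\,\big|\,\F_{\tau_k}\big]\\
&\le1-\tfrac14p\eta^2q+2c_2p^{3/2}q=1.
\end{align*}
It follows that $\bE|Z(\tau_k)|^p\le\|\phi\|_\infty^p$ for all $k$.

If all $\tau_k$ are finite, they increase to a record $s\le n+1$. Continuity and the identity $|Z(\rho_k)-Z(\tau_k)|=\eta|Z(\tau_k)|$ force $Z(s)=0$, and so $Z(\infty)=0$. Thus $Z(\tau_k)\to Z(\infty)$ in every case, and Fatou's lemma completes the proof.
\end{proof}

\subsection{At and above the critical constant}

\begin{definition}
Let $\eps\ge0$. An \emph{$\eps$-escape for $\kappa$} consists of a stopping time $\zeta$ with $\bE\zeta^2<\infty$ and a process $Z$ with history $1$ which satisfies \eqref{unit} and $|Z|\le2$ on $[0,\zeta]$, such that $\bP(|Z(\zeta)|=2)\ge1-\eps$.
\end{definition}

\begin{theorem}[Escape]\label{escape}
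{\rm(i)} Every $\kappa>\kappa_c$ has a $0$-escape.

{\rm(ii)} For every $\eps>0$, some $\kappa<\kappa_c$ has an $\eps$-escape.
\end{theorem}

\begin{proof}
Let $Z\in\cZ_\kappa(1)$ have horizon $n$ and $Z(\infty)\ne0$ a.s. Since $Z$ is constant on $[n,n+1]$, we can run independent copies of it on successive blocks of length $n+1$, each multiplied by the value reached so far. We call the resulting process $\widetilde Z$ the \emph{iterate} of $Z$. It satisfies \eqref{unit}, and $R_k:=\log|\widetilde Z(k(n+1))|$ is a random walk with steps distributed as $\log|Z(\infty)|$.

(i) Choose $Z$ so that the steps have positive mean and finite variance. For such a walk, the first passage time above a fixed level has a finite second moment \cite[Chapter 3, Theorem 3.1]{G}. Stop $\widetilde Z$ when $|\widetilde Z|=2$.

(ii) Let $\kappa'\in(\kappa_c,2]$. We construct an escape for $\kappa'$ with a bound that is uniform in $\kappa'$, and then slow it down.

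\emph{Step 1. There is $Z^1\in\cZ_{\kappa'}(1)$, with window maximum $S^1$, such that}
\begin{equation}\label{block}
\bE\log|Z^1(\infty)|>0,\qquad|Z^1|\le2,\qquad S^1(s)\ge\min(\tfrac12,|Z^1(\infty)|)\text{ for }s\ge0.
\end{equation}
Take $Z\in\cZ_{\kappa'}(1)$ as in the definition of an expanding number, with horizon $n$. As $Z(\infty)\ne0$, the process $Z$ vanishes at no record. Put $\tau_0:=0$. Let $\tau_{k+1}$ be the first record $s\ge\tau_k$ with $|Z(s)/Z(\tau_k)|\notin(\frac12,2)$, or $\infty$ if there is none. The finite $\tau_k$ lie in $[0,n+1]$, and $Z$ would vanish at an accumulation point, which would be a record. So $\bP(\tau_k<\infty)\to0$.

A finite $\tau_k$ is a record, so Gronwall's lemma gives $\bE[Z^2(\infty)|\F_{\tau_k}]\le e^{4n}Z^2(\tau_k)$. By Jensen's inequality,
\[
\log|Z(\tau_k)|\ge\bE\big[\log|Z(\infty)|\,\big|\,\F_{\tau_k}\big]-2n\one_{\{\tau_k<\infty\}}.
\]
Thus $\log|Z(\tau_k)|$ is integrable, and its mean is positive for large $k$. Hence for some $j$ the conditional mean of $\log|Z(\tau_{j+1})/Z(\tau_j)|$ given $\F_{\tau_j}$ is positive with positive probability. Fix such a path up to $\tau_j$, put
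\[
Z^1(s):=Z((\tau_j+s)\wedge\tau_{j+1})/Z(\tau_j),
\]
and replace the history by $1$, as comparison allows.

The first property in \eqref{block} holds by choice. The second holds because the first time after $\tau_j$ at which $|Z|=2|Z(\tau_j)|$ is a record. The third is clear if $\tau_j+s\ge\tau_{j+1}$. If $\tau_j+s<\tau_{j+1}$ and $S^1(s)<\frac12$, then by \eqref{record} the first record $r\ge\tau_j+s$ has $|Z(r)/Z(\tau_j)|\le S^1(s)$. So $r=\tau_{j+1}$ and $|Z^1(\infty)|\le S^1(s)$.

\emph{Step 2. A uniform bound.} Let $\widetilde Z$ be the iterate of $Z^1$, with window maximum $\widetilde S$. Let $M>2$ and $\gamma:=e^{-M}/4$. The walk $R_k$, stopped on leaving $(-M,\log3)$, is a submartingale started at $0$ and bounded above by $\log6$. So it exits downwards with probability at most $(\log6)/M<2/M$. If it exits upwards, then by \eqref{block} $|\widetilde Z|$ reaches $3$ while $\widetilde S>2\gamma$.

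Let $\zeta'$ be the first time that $|\widetilde Z|=3$ or $\widetilde S=2\gamma$, truncated at a large deterministic time, and put $Z':=\widetilde Z(\cdot\wedge\zeta')$. Then
\begin{equation}\label{three}
Z'\in\cZ_{\kappa'}(1),\qquad\bP(|Z'(\infty)|=3)\ge1-2/M.
\end{equation}
Write $dZ'(s)=\chi(s)Z'(s-1)dW(s)$, where $|\chi|\le\kappa'\le2$ and $\chi=0$ after $\zeta'$. Then
\[
\int_0^\infty\chi^2ds\le\gamma^{-2}\langle Z'\rangle_\infty+4\,{\rm Leb}\{s\in[0,\zeta'):|Z'(s)|<\gamma\}.
\]
For $s$ in the last set, $|Z'|$ exceeds $2\gamma$ somewhere in $[(s-1)^+,s]$, so a downcrossing of $[\gamma,2\gamma]$ by $|Z'|$ ends in $[s-1,s]$. The measure of the set is therefore at most the number of downcrossings. Since $|Z'|$ is a submartingale bounded by $3$, this number has mean at most $3/\gamma$. Hence
\begin{equation}\label{activity}
\bE\int_0^\infty\chi^2ds\le C_M:=9\gamma^{-2}+12\gamma^{-1},
\end{equation}
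and $C_M$ does not depend on $\kappa'$.

\emph{Step 3. Slowing down.} For $h\in(0,1)$, let $Z''$ have history $1$ and solve
\[
dZ''(s)=(1-h)\chi(s)Z''(s-1)dW(s).
\]
Then $Z''\in\cZ_{(1-h)\kappa'}(1)$, and $D:=Z''-Z'$ satisfies
\[
dD(s)=\chi(s)[(1-h)D(s-1)-hZ'(s-1)]dW(s).
\]
Put $T_r:=\inf\{s:\int_0^s\chi^2>r\}$ and $f(r):=\bE\sup_{s\le T_r}D^2(s)<\infty$. Doob's inequality and a change of the time variable give $f(r)\le8\int_0^r(f(u)+9h^2)du$. Hence $f(r)\le9h^2e^{8r}$. By \eqref{three} and \eqref{activity},
\[
\bP(\sup|Z''|<2)\le\frac2M+\frac{C_M}r+9h^2e^{8r}.
\]
Choose $M$, then $r$, then $h$, so that the right side is at most $\eps$. Finally choose $\kappa'\in(\kappa_c,2]$ with $(1-h)\kappa'<\kappa_c$. Stop $Z''$ when $|Z''|=2$, or at its horizon.
\end{proof}

\section{Replication by portfolios with memory}

Throughout this section we consider sequences with
\begin{equation}\label{regime}
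\delta_n\to0,\qquad K_n\to\infty,\qquad\sigma K_n\sqrt{\delta_n}\to\kappa_\infty\in[0,\infty].
\end{equation}

\begin{definition}
A claim $H$ is \emph{approximable} if there are portfolios $\pi_n$ with $|\pi_n|\le K_n$ whose wealth processes $X_n$, with delay $\delta_n$, satisfy $X_n(T)\to H$ in $L^2(\PP)$.
\end{definition}

By a diagonal argument, the approximable claims form a closed set.

\subsection{A sufficient condition}

We follow a given strategy away from zero, and insert an escape whenever the wealth comes close to zero.

\begin{lemma}\label{track}
Let $(Z,\zeta)$ be an $\eps$-escape for some $\kappa_0\le\sigma K\sqrt\delta$, and put $\ell:=1+(\bE\zeta^2)^{1/2}$. Let $\alpha$ be a progressive process and $\beta$ a constant, with $|\alpha|,|\beta|\le U$ for some $U>0$. Suppose that
\[
2U/(\sigma K)\le\eta\le\min(1,x/2).
\]
Then there is a portfolio with $|\pi|\le K$ such that
\[
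\|v-\alpha-\beta X\|^2\le C(U)\Big(\eta+\frac{\ell\delta+\sqrt\eps}\eta\Big).
\]
\end{lemma}

\begin{proof}
In this proof constants may depend on $U$. We alternate two phases, starting with the first.
\begin{itemize}
\item \emph{Tracking.} Use $v(t)=\alpha(t)+\beta X(t-\delta)$ until the first time $\tau$ at which $|X|=\eta$.
\item \emph{Escape.} Put $X(\tau+\delta s):=X(\tau)Z(s)$ for $s\le\zeta$, where $(Z,\zeta)$ is driven by the $\Q$-Brownian motion $\delta^{-1/2}(W(\tau+\delta s)-W(\tau))$. If $|Z(\zeta)|=2$, use $v=0$ for a time $\delta$ and resume tracking. Otherwise the escape fails, and we use $v=0$ from then on.
\end{itemize}
During tracking $|X|\ge\eta$ on the whole of $[t-\delta,t]$. Hence $|v(t)|\le(2U/\eta)|X(t-\delta)|$, which implies \eqref{constraint}. For the same reason, comparison shows that \eqref{constraint} holds during an escape.

Let $\mathcal T\subset[0,T]$ be the set of tracking times. Off $\mathcal T$ we have $|X|\le2\eta\le x$, so
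\[
\sup_{s\le t}|X(s)|\le x+2\sup_{s\le t}\Big|\int_0^s\one_{\mathcal T}v\,dW\Big|.
\]
By \eqref{doob} and Gronwall's lemma, $\E\sup X^2+\|\one_{\mathcal T}v\|^2\le C$. Let $N$ be the number of escapes begun by time $T$. Each completed tracking phase lowers $|X|$ by at least $\eta$. Therefore
\[
\eta N\le\sup|X|-\int_0^T\one_{\mathcal T}\sgn(X)\,v\,dW,\qquad\text{and so}\qquad\E N\le C/\eta.
\]

Condition on the past at the start of an escape and apply \eqref{change}. The mean duration of the escape, with its pause, is at most $C\ell\delta$. Its probability of failure is at most $C\sqrt\eps$. Its contribution $\eta^2\langle Z\rangle_\zeta$ to $\int v^2dt$ has mean at most $C\eta^2$, by the Burkholder--Davis--Gundy inequality and $|Z|\le2$. Since $|\alpha+\beta X|\le3U$ off $\mathcal T$, summing over the escapes gives
\[
\|\one_{\mathcal T^c}(v-\alpha-\beta X)\|^2\le C(\eta^2+\ell\delta+\sqrt\eps)\,\E N,\qquad\|v\|^2\le C.
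\]
On $\mathcal T$ the error is $\beta(X(t-\delta)-X(t))$. By \eqref{doob} and Fubini's theorem its squared norm is at most $C\delta\|v\|^2\le C\ell\delta/\eta$.
\end{proof}

\begin{theorem}[Sufficient condition]\label{suff}
Assume \eqref{regime}. A claim $H$ is approximable if $\kappa_\infty\ge\kappa_c$ or $H\ge0$ a.s.
\end{theorem}

\begin{proof}
Write $Y(t)=x+\int_0^tu\,dW$ with $u\in\mathbb L^2$ and $Y(T)=H$.

Let $\kappa_\infty\ge\kappa_c$. By \eqref{doob} and closedness we may assume that $u$ is bounded. Fix a small $\eta>0$. By Theorem \ref{escape}(ii) there is an $\eta^4$-escape for some $\kappa_0<\kappa_c$. For large $n$, Lemma \ref{track} applies with $\alpha=u$ and $\beta=0$. It gives portfolios with $\limsup_n\E[(X_n(T)-H)^2]\le C(U)\eta$. Now let $\eta\to0$.

Let $H\ge0$, so that $Y\ge0$. By closedness we may replace $H$ by $(1-\eps)H+\eps x$, and so assume that $Y\ge2\eta$ for some $\eta>0$. Put $u_k:=u\one_{\{|u|\le k\}}$, and let $\tau_k$ be the first time that $x+\int u_kdW$ equals $\eta$. By \eqref{doob}, $\PP(\tau_k\le T)\to0$, so $u_k\one_{[0,\tau_k]}\to u$ in $\mathbb L^2$. The process $v=u_k\one_{[0,\tau_k]}$ satisfies \eqref{constraint} as soon as $\sigma K_n\eta\ge k$.
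\end{proof}

\subsection{A necessary condition}

\begin{theorem}[Necessary condition]\label{nec}
Assume \eqref{regime} with $\kappa_\infty<\kappa_c$. Then every approximable claim is nonnegative a.s.
\end{theorem}

\begin{proof}
Let $X_n(T)\to H$ in $L^2(\PP)$, hence in $L^1(\Q)$. Let $Y(t):=\E_\Q[H|\F_t]$, a continuous martingale with $Y(0)=x>0$. By Doob's inequality, $\sup_t|X_n(t)-Y(t)|\to0$ in probability. Let $\tau$ be the first zero of $Y$. On $\{\tau\le T\}$,
\[
m_n:=\max_{[\tau-\delta_n,\tau]}|X_n|\to0\quad\text{in probability.}
\]
Fix $\kappa_0\in(\kappa_\infty,\kappa_c)$, and let $p$ be the exponent of Theorem \ref{trap} for $\kappa_0$. For large $n$ that theorem applies under $\Q$, given $\F_\tau$, to $s\mapsto X_n((\tau+\delta_ns)\wedge T)$. It yields
\[
\E_\Q[1\wedge|X_n(T)|^p;\ \tau\le T]\le\E_\Q[1\wedge m_n^p;\ \tau\le T]\to0.
\]
So $H=0$ on $\{\tau\le T\}$. On the complement, $H=Y(T)>0$.
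\end{proof}

\section{Application to the mean-variance problem}

Put $v^*:=\theta(a-X^*)$. This is a positive geometric Brownian motion, and $dX^*=v^*dW$. For every admissible $\pi$,
\begin{equation}\label{loss}
J(\pi)-V_*=\E\int_0^Te^{-\theta^2(T-t)}\big(v-\theta(a-X)\big)^2dt=\E[(X(T)-X^*(T))^2].
\end{equation}
The first expression comes from It\^o's formula for $e^{-\theta^2(T-t)}(a-X(t))^2$. The second holds because $a-X^*(T)$ is a constant multiple of $d\Q/d\PP$, and is therefore orthogonal to $X(T)-X^*(T)$.

Let $T_0:=T-\delta_0$ and $a':=(x+a)/2$, and let $\Lambda$ be the local time of $X^*$ at level $0$ up to $T_0$. With positive probability $X^*$ stays below $a'$ on $[0,T]$ and hits $0$ before $T_0$. Its diffusion coefficient at $0$ is $\theta a>0$, so
\begin{equation}\label{loc}
\PP\big(\Lambda>0,\ \sup_{t\le T}X^*(t)<a'\big)>0.
\end{equation}

\subsection{A lower bound for every delay}

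\begin{lemma}\label{lower}
We have $V(\delta,K)\ge V_*+c/K$ for all $K\ge1$ and $\delta\le\delta_0$.
\end{lemma}

\begin{proof}
Otherwise there are $\delta_n\le\delta_0$, $K_n\ge1$ and $|\pi_n|\le K_n$ with $K_n(J(\pi_n)-V_*)\to0$. Increasing $K_n$ slowly, we may assume that $K_n\to\infty$. Put $e_n:=v_n-\theta(a-X_n)$. By \eqref{loss}, $K_n\|e_n\|^2\to0$. Since
\[
d(X_n-X^*)=[e_n-\theta(X_n-X^*)]\,dW,
\]
Gronwall's lemma gives $\E\sup(X_n-X^*)^2\to0$ and $\|v_n-v^*\|\to0$.

Put $h:=\theta(a-a')/2$, $\eps_n:=h/(\sigma K_n)$ and
\[
\Lambda_n:=\frac1{2\eps_n}\int_0^{T_0}\one_{\{|X_n(t)|\le\eps_n\}}v_n^2(t)\,dt.
\]
Define $f_n$ by $f_n(0)=0$ and $f_n'(y)=\max(-1,\min(1,y/\eps_n))$. Since $X^*(t)\ne0$ a.s.\ for each $t$, the formulas of It\^o and Tanaka give
\[
\Lambda_n=f_n(X_n(T_0))-f_n(x)-\int_0^{T_0}f_n'(X_n)v_n\,dW\longrightarrow\Lambda\quad\text{in }L^2(\PP).
\]

Now suppose that $\sup X_n\le a'$, $t\le T_0$ and $|X_n(t)|\le\eps_n$. Then $|v_n(t+\delta_n)|\le h$ by \eqref{constraint}, whereas $\theta(a-X_n(t+\delta_n))\ge2h$. So $|e_n(t+\delta_n)|\ge h$, and
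\[
v_n^2(t)\le2e_n^2(t)+2\theta^2(a+\eps_n)^2\le2e_n^2(t)+Ce_n^2(t+\delta_n).
\]
Consequently $\E[\Lambda_n;\ \sup X_n\le a']\le CK_n\|e_n\|^2\to0$. By Fatou's lemma this contradicts \eqref{loc}.
\end{proof}

\subsection{A matching upper bound}

\begin{lemma}\label{upper}
If $\sigma K\sqrt\delta\ge\kappa_0>\kappa_c$, then $V(\delta,K)\le V_*+C(\kappa_0)/K$.
\end{lemma}

\begin{proof}
We may assume that $K$ is large, since $\pi=0$ covers bounded $K$. Let $\kappa_1$ be a constant, chosen below, which depends only on the data.

Suppose first that $\sigma K\sqrt\delta\le\kappa_1$. Apply Lemma \ref{track} with a $0$-escape for $\kappa_0$, $\alpha=\theta a$, $\beta=-\theta$, $U=\theta\max(a,1)$ and $\eta=2U/(\sigma K)$. By \eqref{loss}, the loss is at most $C(\kappa_0)(K^{-1}+K\delta)$, and $K\delta\le\kappa_1^2/(\sigma^2K)$.

Suppose now that $\sigma K\sqrt\delta\ge\kappa_1$. Until $\kappa_1$ is chosen, no constant depends on it. Put $k:=\sigma K$ and $h:=\kappa_1^2/(2k^2)\le\delta/2$. For $t<0$ let $v^*(t):=v^*(0)$ and $\F_t:=\F_0$. We use the strategy
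\[
v(t):=\min\big(w(t),\,k|X(t-\delta)|\big),\qquad w(t):=v^*(t-h).
\]
It satisfies \eqref{constraint}, and $v(t)$ is $\F_{t-h}$-measurable. Let $A_t:=\{v(t)<w(t)\}$. As $K$ is large, $kx\ge v^*(0)$, so $A_t$ is empty for $t\le h$. For $u>0$ define
\[
\psi(y):=\min(|y|^{-1/2},|y|^{-2}),\quad\Phi(u,y):=u^2\psi(ky/u),\quad g(t):=\E\,\Phi(v^*(t),X(t)),
\]
with $\psi(0)=\infty$. Note that $\psi$ is integrable and $\Phi(\lambda u,y)\le\max(1,\lambda^4)\Phi(u,y)$. The variable $\Psi_t:=\Phi(w(t),X(t-\delta))$ satisfies
\begin{equation}\label{onA}
\Psi_t=w(t)^{5/2}v(t)^{-1/2}\ge w^2(t)\quad\text{on }A_t.
\end{equation}
For $s\le t$, the ratio $v^*(t)/v^*(s)$ depends only on the increments of $B$ after $s^+$, and each of its moments is bounded uniformly in $s,t\le T$. Hence, for every $r\ge0$ which depends only on the increments of $B$ after $(t-\delta)^+$,
\begin{equation}\label{indep}
\E[r\Psi_t]\le\E\Big[r\max\Big(1,\frac{w^4(t)}{v^*(t-\delta)^4}\Big)\Big]g(t-\delta)\le C\,\E[r^2]^{1/2}g(t-\delta).
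\end{equation}
Put $\Gamma(t):=\int_{-\delta}^tg(s)ds$. We have $\|w-v^*\|^2\le Ch$ and $|v-w|\le w\one_{A_t}$. So \eqref{loss}, \eqref{doob}, \eqref{onA} and \eqref{indep} give
\begin{equation}\label{reduce}
J(\pi)-V_*\le C\|v-v^*\|^2\le Ch+C\,\Gamma(T).
\end{equation}
Clearly $\Gamma(0)\le Ck^{-2}$. For $t>0$ we split $g(t)$ according to $A_t$.

\emph{Off $A_t$.} Here $v(t)=w(t)$, so $\Phi(v^*(t),X(t))\le\Xi\,\psi(kX(t))v^2(t)$, where
\[
\Xi:=\max(1,\sup v^*)^4/(\inf v^*)^2\in L^2(\PP).
\]
Let $L^y$ be the local time of $X$ at level $y$ up to $T$. Tanaka's formula, \eqref{doob} and $0\le v\le w$ give $\E[(L^y)^2]\le C$ for all $y$. By the occupation formula,
\begin{equation}\label{off}
\int_0^T\E[\Phi(v^*(t),X(t));A_t^c]\,dt\le\int_{\mathbb R}\psi(ky)\,\E[\Xi L^y]\,dy\le C/k.
\end{equation}

\emph{On $A_t$, with $t>h$.} Given $\F_{t-h}$, the variable $X(t)$ is Gaussian with variance $\Sigma^2=\int_{t-h}^tv^2ds$, so its moment of order $-3/4$ is at most $C\Sigma^{-3/4}$. H\"older's inequality with exponents $3$ and $3/2$, followed by Jensen's inequality, gives
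\[
\E[\Phi(v^*(t),X(t))|\F_{t-h}]\le Cw(t)^{5/2}(k\Sigma)^{-1/2}
\le\frac{C}{\sqrt{\kappa_1}}\,\frac1h\int_{t-h}^tw(t)^{5/2}v(s)^{-1/2}ds.
\]
For $s\in[t-h,t]$ put $r:=w(t)/w(s)$. Distinguishing whether or not $A_s$ occurs, we get from \eqref{onA}
\[
\one_{A_t}w(t)^{5/2}v(s)^{-1/2}\le r^{5/2}\Psi_s+r^{1/2}\Psi_t.
\]
Since $s-h\ge t-\delta\ge s-\delta$, the bound \eqref{indep} applies to both terms. As $A_t\in\F_{t-h}$,
\[
\E[\Phi(v^*(t),X(t));A_t]\le\frac C{\sqrt{\kappa_1}}\Big(g(t-\delta)+\frac1h\int_{t-h}^tg(s-\delta)ds\Big).
\]

Integrating this and adding \eqref{off}, we obtain
\[
\Gamma(t)\le C/k+C\kappa_1^{-1/2}\,\Gamma(t-\delta);\qquad t\in[0,T].
\]
Choose $\kappa_1$ with $C\kappa_1^{-1/2}\le1/2$. Induction over intervals of length $\delta$ gives $\Gamma(T)\le2C/k$, and the lemma follows from \eqref{reduce}.
\end{proof}

\subsection{The phase transition}

Let $V_+$ be the infimum of $\E[(H-a)^2]$ over the nonnegative claims $H$. This is the value under bankruptcy prohibition.

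\begin{theorem}[Critical leverage]\label{main}
Consider \eqref{wealth} with $0<x<a$ and $0<\delta\le\delta_0<T$.
\begin{description}
\item[(i)] The infimum of $J$ over the admissible portfolios is $V_*$, and it is not attained.
\item[(ii)] Let $\kappa_0>\kappa_c$. If $K\ge1$ and $\sigma K\sqrt\delta\ge\kappa_0$, then
\[
c/K\le V(\delta,K)-V_*\le C(\kappa_0)/K.
\]
\item[(iii)] Let $0<\kappa_0<\kappa_c$. There is $c(\kappa_0)>0$ such that $\sigma K\sqrt\delta\le\kappa_0$ implies
\[
V(\delta,K)-V_*\ge c(\kappa_0).
\]
\item[(iv)] Let $K_n\to\infty$, $\delta_n\le\delta_0$ and $\kappa_n:=\sigma K_n\sqrt{\delta_n}$. Then $V(\delta_n,K_n)\to V_*$ if and only if $\liminf\kappa_n\ge\kappa_c$. If $\kappa_n\to0$, then $V(\delta_n,K_n)\to V_+$.
\end{description}
\end{theorem}

\begin{proof}
(i) The infimum is $V_*$ by \eqref{loss} and Lemma \ref{upper}. An optimal $\pi$ would have $v=\theta(a-X)$, hence $X=X^*$ and $v=v^*$. Each path of $v^*$ is bounded above and away from zero. So $\int_0^T\pi^2dt$ would be at least a positive random multiple of
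\[
\int_0^{T_0}\frac{v^*(t)^2}{X^*(t)^2}dt=\int_{\mathbb R}\frac{\Lambda^y}{y^2}dy,
\]
where $\Lambda^y$ is the local time of $X^*$ at $y$ up to $T_0$. As $\Lambda^y$ is continuous in $y$, this integral is infinite on $\{\Lambda>0\}$. By \eqref{loc}, $\pi$ is not admissible.

(ii) This is the content of Lemmas \ref{lower} and \ref{upper}.

(iii) Otherwise there are $\delta_n$, $K_n$ with $\sigma K_n\sqrt{\delta_n}\le\kappa_0$ and portfolios $|\pi_n|\le K_n$ with $J(\pi_n)\to V_*$. Lemma \ref{lower} and monotonicity in $K$ force $K_n\to\infty$, and so $\delta_n\to0$. Along a subsequence \eqref{regime} holds with $\kappa_\infty<\kappa_c$, and $X^*(T)$ is approximable by \eqref{loss}. But $\PP(X^*(T)<0)>0$ by \eqref{free}, which contradicts Theorem \ref{nec}.

(iv) Necessity follows from (iii). For sufficiency we may pass to a subsequence with $\kappa_n\to\kappa_\infty\in[\kappa_c,\infty]$. If $\kappa_\infty>\kappa_c$, use (ii). If $\kappa_\infty=\kappa_c$, then $\delta_n\to0$, and Theorem \ref{suff} applies to $H=X^*(T)$.

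Finally let $\kappa_n\to0$. Theorem \ref{suff} gives $\limsup V(\delta_n,K_n)\le V_+$. For the converse take $|\pi_n|\le K_n$ with $J(\pi_n)-V(\delta_n,K_n)\to0$. The variables $X_n(T)$ are bounded in $L^2(\PP)$, hence uniformly integrable under $\Q$. By \eqref{small},
\[
\E_\Q|X_n(T)|^{p_n}\le x^{p_n},\qquad p_n:=1-10\kappa_n^2\to1.
\]
Therefore $\limsup\E_\Q|X_n(T)|\le x$. Since $\E_\Q X_n(T)=x$, we get $\E_\Q[X_n(T)^-]\to0$. So every weak $L^2(\PP)$ limit point of $X_n(T)$ is a nonnegative claim. Weak lower semicontinuity of the norm gives $\liminf J(\pi_n)\ge V_+$.
\end{proof}

\begin{remark}
A portfolio with $|\pi|\le K$ is a limit in $\mathbb L^2$ of continuous adapted portfolios with the same bound, and the wealth processes converge by Gronwall's lemma. Hence Theorem \ref{main} remains true if admissible portfolios are also required to be c\`adl\`ag and square integrable, as in \cite{AO}. In particular, the hypothesis on the initial wealth in \cite[Theorem 5.1]{AO} cannot be removed.
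\end{remark}

\begin{remark}
We have not determined $\kappa_c$ beyond the bounds of Lemma \ref{bounds}, nor the rate of convergence at $\kappa=\kappa_c$. The proofs use continuity of paths and scaling, and do not cover the jumps and random coefficients allowed in \cite{AO}.
\end{remark}

\end{document}
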